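# Cubic growth is the limit of quantum Popov stability for an optical cavity containing an unsaturated medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much saturation is needed in the quantum Popov analysis of a single-mode cavity with linear loss. We consider Weyl ordered Hamiltonians whose symbols are smooth, nonnegative, of growth degree $d\in[2,4]$, and subject to an amplitude dependent sector bound. Saturated media have $d=2$ and the Kerr medium has $d=4$. Probability is conserved and all photon number moments stay bounded, for every such Hamiltonian and every loss rate, if and only if $d<3$. For each $d\in(3,4]$ there are examples whose mean field dynamics is globally asymptotically stable but whose master equation explodes in finite time. For the Hamiltonian $(\hat q\hat p+\hat p\hat q)^2/4$, explosion occurs with probability one, from every initial state and for every positive loss rate. The saturated versions of this Hamiltonian are stable, but their photon numbers diverge as the saturation level increases.

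## I. Introduction

Sector bounds provide a way to establish the stability of a quantum system whose Hamiltonian is only partly known; see [1]–[4]. These results require the nonlinear force to grow at most linearly with the field. To treat a cavity containing a Kerr medium, Petersen [1] therefore replaces the quartic Hamiltonian by a saturated one. His quantum Popov criterion then gives mean square stability for every loss rate and every finite sector.

Since the size of the sector plays no part in this conclusion, one might expect saturation to be only a technical convenience. This is so for the ideal Kerr Hamiltonian, which commutes with the photon number. It is also so for the mean field equations, where the sector may widen with the amplitude as fast as it does for a Kerr medium. We show that it is not so for the robust stability of the quantum system. The Popov argument extends to Hamiltonians of growth degree $d<3$ and no further. Above this degree, the loss channel can drive the cavity to infinity in finite time, so that the master equation has no trace preserving solution.

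Explosion of quantum dynamical semigroups is studied in [5]–[7]. In the standard example, a quantum birth process, it is caused by a nonlinear coupling operator. Sufficient conditions for conservation of probability and for moment bounds are given in [6], [8]. For closed systems, [9] studies when a Kerr term makes a multiphoton Hamiltonian essentially self-adjoint, and [10] gives examples in which the mean energy diverges in finite time. We are not aware of an earlier example in which linear loss makes a semibounded, essentially self-adjoint polynomial Hamiltonian lose probability. For classical planar systems, explosion caused by additive noise goes back to Scheutzow [11]. Our construction matches Lyapunov functions across scaling regions, as Herzog and Mattingly [12] do for stabilization by noise. It also adapts an integral of Frisch and Lloyd [13].

Section II introduces the class of systems and proves a stability theorem and an explosion theorem. Section III treats quartic media, their saturated versions, and the endpoint $d=3$. Section IV concludes the paper.

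## II. Robust Stability of a Cavity with an Unsaturated Hamiltonian

We consider the open quantum system on $L^2(\mathbb R)$ given by
$$S=I,\qquad L=\sqrt\kappa\,a,\qquad H=f^w,\qquad \kappa>0. \tag{1}$$
Here $a=(\hat q+i\hat p)/\sqrt2$, and $f^w$ is the Weyl (symmetrically ordered) operator whose symbol is the real function $f(x)$, $x=(q,p)$. We write $N=a^*a$, and $\Pi_n$ denotes the projection onto $N<n$. Operator inequalities are understood as forms on the Schwartz space $\mathcal S$. The positive constants $c,C$ may change from line to line.

Let $(r,\varphi)$ be polar coordinates and let $\Lambda=(1+r^2)^{1/2}$. The class $\Gamma^k$ consists of the smooth functions whose derivatives of each order $j\ge0$ are $O(\Lambda^{k-j})$. For $2\le d\le4$, let $\mathcal W(d)$ be the set of nonnegative $f\in\Gamma^d$ such that
$$\frac\gamma2\Lambda^{2-d}|\nabla f|^2\le x\cdot\nabla f+\delta \tag{2}$$
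for some $\gamma>0$ and $\delta\ge0$. For $d=2$ this is the sector condition of [1], written for the symbol; see Observation 1.

Every nonnegative $F\in\Gamma^d$ satisfies the Glaeser inequality
$$|\nabla F|^2\le CF\Lambda^{d-2}. \tag{3}$$
This follows from Taylor's formula at the point $x-\varepsilon\Lambda^{2-d}\nabla F$ with $\varepsilon$ small. Hence a nonnegative $f\in\Gamma^d$ lies in $\mathcal W(d)$ if it is homogeneous of degree $d$ for large $r$. It lies in $\mathcal W(d)$ with $\delta=0$ if $x\cdot\nabla f\ge2f$.

Our Popov function is
$$U=U_0+\frac{8}{\gamma\kappa^2}f,\qquad U_0=1+2\int_0^r\tau(1+\tau^2)^{1-d/2}d\tau .$$
For $d=2$ it has the form used in [1]. Let $\{b,f\}=b_qf_p-b_pf_q$. The derivative of $U$ along the mean field equations $\dot q=f_p-\kappa q/2$, $\dot p=-f_q-\kappa p/2$ is $\dot U=\{U,f\}-\frac\kappa2x\cdot\nabla U$. Using $r|\nabla f|\le\frac\kappa4r^2+\frac1\kappa|\nabla f|^2$ and (2), we obtain
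$$\dot U\le-\frac\kappa2r^2\Lambda^{2-d}+\frac{4\delta}{\gamma\kappa}. \tag{4}$$
Since $U$ is radially unbounded, the mean field system is globally asymptotically stable when $\delta=0$, for every $d\in[2,4]$.

The quantum generator is
$$\mathcal G(X)=i[H,X]+\kappa\left(a^*Xa-\tfrac12NX-\tfrac12XN\right).$$
A *solution* of the master equation is a family $\rho(t)$, $t\ge0$, of self-adjoint operators, bounded in trace norm, such that
$$\frac d{dt}\operatorname{Tr}(\rho(t)X)=\operatorname{Tr}(\rho(t)\mathcal G(X)) \tag{5}$$
whenever $X$ has a Schwartz symbol. Lemma 3 below shows that each initial state gives exactly one solution. This solution is positive, and
$$\operatorname{Tr}\rho(t)=\operatorname{Tr}(\rho(0)E_t)$$
for a nonincreasing family $0\le E_t\le I$. The quantity $1-\operatorname{Tr}\rho(t)$ is the probability of *explosion* by time $t$. We write $\langle X\rangle_t=\operatorname{Tr}(\rho(t)X)$.

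**Definition 1.** The system (1) is *moment stable* if $E_t=I$ for all $t$ and, for each integer $j\ge1$, there are constants $j',c_1,c_3$ such that
$$\langle N^j\rangle_t\le c_1(1+t)^{-2}\langle(N+1)^{j'}\rangle_0+c_3\qquad\forall t\ge0$$
for every initial state whose moments are all finite.

This notion controls all moments, although its transient term is weaker than the exponential one in [1].

**Theorem 1.** *If $2\le d<3$, then (1) is moment stable for every $f\in\mathcal W(d)$ and every $\kappa>0$.*

**Theorem 2.** *Let $3<d\le4$. Let $f\ge0$ be smooth, with $f=r^dA(\varphi)$ for large $r$. Suppose that $A$ has period $\pi$, has at least one zero, and satisfies $A''>0$ at each zero. Then, for every $\kappa>0$ and $t>0$, the operator $E_t$ is compact. In particular, the probability of explosion by time $t$ from the $n$-photon state tends to one as $n\to\infty$.*

The proofs use six lemmas. The first collects what we need from the Weyl calculus.

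Given scales $\ell_1,\ell_2$ and a weight $m$, let $S(m)$ be the class of symbols satisfying $|\partial_q^j\partial_p^kb|\le C_{jk}m\,\ell_1^{-j}\ell_2^{-k}$ for all $j,k$. Put $h=(\ell_1\ell_2)^{-1}$. We use two choices, in both of which $h\le1$.

- The classes $S_\eta(m)$ have $\ell_1=\ell_2=\Lambda^\eta$, where $0<\eta\le1$. The weight is required to be *regular*: $m>0$, $m\in S_\eta(m)$, and $m$ and $1/m$ are polynomially bounded. Sums, products and powers of regular functions are regular.
- The classes $S_*(m)$ have $\ell_1=\Lambda$ and $\ell_2=\ell:=(p^2+\Lambda^{-2\nu})^{1/2}$, where $0<\nu\le1/3$. The weight is a product of powers of $\Lambda$ and $\ell$.

In both cases $S(\Lambda^k)$ contains $\Gamma^k=S_1(\Lambda^k)$.

**Lemma 1.** *The following statements hold, uniformly when the constants in their hypotheses are uniform.*

*(a) If $b_i\in S(m_i)$, the symbol of $b_1^wb_2^w$ equals the sum of the Moyal terms of order less than $M$, plus an element of $S(m_1m_2h^M)$.*

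*(b) If $b\in S(1)$, then $b^w$ is bounded.*

*(c) If $0\le b\in S(h^{-2})$, then $b^w\ge-C$. This includes all nonnegative $b\in\Gamma^4$.*

*(d) If $b\in S_\eta(m)$ is real and $b\ge cm$ for $r\ge r_0$, then $b^w\ge-C$.*

*Proof:* Parts (a)–(c) are Theorems 18.5.4, 18.6.3 and 18.6.8 of [14] for the metric $dq^2/\ell_1^2+dp^2/\ell_2^2$. These theorems require $\ell_1,\ell_2,m$ to change by bounded factors on small balls of the metric, which is immediate. They also require the ratios of their values at any $x,x'$ to be bounded by a constant times a power of $1+G$, where
$$G=\ell_2(x)^2(q-q')^2+\ell_1(x)^2(p-p')^2 .$$
For the first choice, the ratios are bounded if $|x-x'|\le\Lambda^\eta/2$. Otherwise $G$ dominates a positive power of both $\Lambda(x)$ and $\Lambda(x')$, which suffices. For the second choice, this domination holds if $|x-x'|\ge\Lambda/2$, because $G\ge\Lambda^{-2\nu}|x-x'|^2$. Otherwise the two values of $\Lambda$ are comparable, and those of $\ell$ differ by a factor of at most $C(1+\Lambda^\nu|p-p'|)$.

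For (d), modify $b$ on a compact set so that $b\ge cm$ everywhere. Put $e_0=\sqrt b$ and $e_{k+1}=e_k+b_k/(2e_0)$, where $b_k$ is the real symbol of $b^w-(e_k^w)^2$. By (a) and induction, $b_k\in S_\eta(mh^{k+1})$. Thus $b_k^w$ is bounded for large $k$. $\Box$

The symbol of $\mathcal G(b^w)$, which we denote by $\mathcal Gb$, is
$$\mathcal G_0b=\{b,f\}-\frac\kappa2x\cdot\nabla b+\frac\kappa4\Delta b \tag{6}$$
plus the Moyal corrections to the commutator. These have odd orders $j\ge3$. Each is a combination of products of a $j$th derivative of $f$ and a $j$th derivative of $b$.

**Lemma 2.** *Let $0\le f\in\Gamma^4$ and $\kappa\ge0$. The closures of $-iH-\frac\kappa2N$ and $iH-\frac\kappa2N$ on $\mathcal S$ are mutually adjoint generators $K$ and $K^*$ of contraction semigroups. In particular, $H$ is essentially self-adjoint.*

*Proof:* We use a standard localization argument. Both operators are dissipative, so it suffices to show that $1+\frac\kappa2N\pm i(H+\mu)$ has dense range for some real $\mu$. Let $u$ be orthogonal to the range and put $\chi=(e^{-r^2/R^2})^w$, $R\ge1$. This operator commutes with $N$, maps into $\mathcal S$, and tends strongly to $I$ as $R\to\infty$. Testing against the image of $\chi^2u$ and taking imaginary parts gives
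$$(\chi u,(H+\mu)\chi u)=-\tfrac12(u,[\chi,[\chi,H]]u).$$
The symbol of the double commutator is bounded in $\Gamma^0$, and $H\ge-C$ by Lemma 1(c). Letting $R\to\infty$ gives $(\mu-C)\|u\|^2\le C\|u\|^2$, so $u=0$ if $\mu$ is large. Each generator is contained in the adjoint of the other, and hence equals it. $\Box$

For $u\in D(K)$ we have $2\operatorname{Re}(u,Ku)=-\kappa\|au\|^2$. Write $u_t=e^{tK}u$. By [6, Section 2 and Theorem 3.1], there is a weakly continuous semigroup of normal positive maps $T_t$, called the minimal semigroup, with $T_t(I)\le I$ and
$$(u,T_t(X)u)=(u_t,Xu_t)+\kappa\int_0^t(au_s,T_{t-s}(X)au_s)\,ds. \tag{7}$$
Its Laplace transform is the strongly convergent series $\mathcal R_\lambda=\sum_{k\ge0}\mathcal Q^k\mathcal P$, where
$$(u,\mathcal P(X)u)=\int_0^\infty e^{-\lambda t}(u_t,Xu_t)dt,\qquad (u,\mathcal Q(X)u)=\kappa\int_0^\infty e^{-\lambda t}(au_t,Xau_t)dt .$$

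**Lemma 3.** *Let $0\le f\in\Gamma^4$.*

*(a) If $X,Z\ge0$ are bounded, $\lambda>0$ and $\lambda X-\mathcal G(X)\ge Z$, then $\mathcal R_\lambda(Z)\le X$.*

*(b) The unique solution of (5) with a given initial value is defined by $\operatorname{Tr}(\rho(t)X)=\operatorname{Tr}(\rho(0)T_t(X))$. Thus $E_t=T_t(I)$. Moreover, $\mathcal R_\lambda(\Pi_n)$ has finite trace for $\lambda>\kappa$.*

*(c) If all moments of a positive solution are locally bounded in time, then (5) holds for all symbols in $S_\eta(\Lambda^M)$, for any $M$.*

*Proof:* For bounded $X$ and $u\in D(K)$, differentiating $e^{-\lambda t}(u_t,Xu_t)$ gives
$$(u,(X-\mathcal Q(X))u)=\int_0^\infty e^{-\lambda t}(u_t,(\lambda X-\mathcal G(X))u_t)\,dt. \tag{8}$$
Here the form $\mathcal G(X)$ is extended by continuity from the core $\mathcal S$ to $D(K)$. In (a) we therefore have $X\ge\mathcal P(Z)+\mathcal Q(X)$, and iteration proves the claim.

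If $X$ has a Schwartz symbol, then $\mathcal Q^k(X)=\mathcal Q^{k-1}\mathcal P(\kappa a^*Xa)\to0$, as these are the terms of a convergent series. Hence (8) gives $\mathcal R_\lambda(\lambda X-\mathcal G(X))=X$. This is the Laplace transform of (5), and proves existence.

Now let $\hat\rho$ be the Laplace transform of any solution at $\lambda>\kappa$. Taking $X=|v\rangle\langle v|$ in (5) gives
$$\lambda(v,\hat\rho v)-(v,\rho(0)v)=2\operatorname{Re}(K^*v,\hat\rho v)+\kappa(a^*v,\hat\rho a^*v),$$
first for $v\in\mathcal S$ and then for $v\in D(K^*)$. With $v_t=e^{tK^*}v$, it follows that
$$(v,\hat\rho v)=\int_0^\infty e^{-\lambda t}\left[(v_t,\rho(0)v_t)+\kappa(a^*v_t,\hat\rho a^*v_t)\right]dt.$$
Since $aa^*=N+1$, we also have
$$\|v\|^2=\int_0^\infty e^{-\lambda t}\left[(\lambda-\kappa)\|v_t\|^2+\kappa\|a^*v_t\|^2\right]dt .$$
Therefore
$$|(v,\hat\rho v)|\le\|\hat\rho\|\|v\|^2+\big(\|\rho(0)\|-(\lambda-\kappa)\|\hat\rho\|\big)\int_0^\infty e^{-\lambda t}\|v_t\|^2dt,$$
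and this extends to all $v$. As $\hat\rho$ is compact, we may choose an eigenvector whose eigenvalue has modulus $\|\hat\rho\|$. We conclude that $(\lambda-\kappa)\|\hat\rho\|\le\|\rho(0)\|$, which proves uniqueness. Taking $\rho(0)=\Pi_k$ and letting $k\to\infty$ gives $\operatorname{Tr}\mathcal R_\lambda(\Pi_n)\le n/(\lambda-\kappa)$.

For (c), note that $be^{-r^2/R^2}\to b$ in $S_\eta(\Lambda^{M+1})$, and that $\mathcal G$ maps this space continuously into $S_\eta(\Lambda^{M+5})$. By Lemma 1(d), the expectation of a symbol in either space is bounded by a seminorm times a fixed moment of $N+1$. Hence we may pass to the limit in the integrated form of (5). $\Box$

**Lemma 4.** *Let $f\in\mathcal W(d)$ with $2\le d<3$. For $k\ge3$, $l\in\{2,k\}$ and $s\ge1$, put $V=U^k(1+U/s)^{-l}$. Then $\mathcal G(V^w)\le C$. If $l=2$, then also*
$$\mathcal G(V^w)+\left(\frac{2V}{s+U}\right)^w\le C. \tag{9}$$
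*The constants do not depend on $s$.*

*Proof:* Let $\eta=3-d$. Suppose $F\in\Gamma^d$ and $F\ge c\Lambda^{1+\eta}$, and put $m=(F\Lambda^{1-\eta})^{1/2}\ge c\Lambda$. By (3) and $\nabla^2F\in\Gamma^{1-\eta}$, we have $\nabla F\in S_\eta(m)$. Since $m\le CF\Lambda^{-\eta}$, the function $F$ is regular.

This applies to $U_0$ and $U$. By (4), it also applies to $B=C_0-\dot U$ with $C_0$ large, where we use $\{U,f\}=\{U_0,f\}\in\Gamma^2$.

Write $V=\Psi(U)$ and
$$\psi=\Psi'(U)=U^{k-1}(1+U/s)^{-l-1}\big(k+(k-l)U/s\big).$$
Uniformly in $s$, the functions $V$ and $\psi$ are regular and $\Psi''(U)\in S_\eta(\psi/U)$. Consequently
$$\nabla^2V=\psi\nabla^2U+\Psi''(U)\nabla U\nabla U^T\in S_\eta(\psi\Lambda^{1-\eta}).$$
The derivatives of $f$ of order at least three lie in $\Gamma^0$. Thus (6) and Lemma 1(a), with $M$ large, give
$$-\mathcal GV-\psi B\in S_\eta(\psi\Lambda^{1-\eta}).$$
When $l=2$, the symbol $2V/(s+U)$ belongs to $S_\eta(\psi)$ and can be included in this remainder. Since $B\ge c\Lambda^{1+\eta}$ and $\eta>0$, both claims follow from Lemma 1(d) with the weight $\psi B$. $\Box$

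The next two lemmas construct the operator that detects explosion.

**Lemma 5.** *For $0<\alpha<1$ there exist $\varepsilon,c>0$ and a smooth real function $\Phi$ such that $\Phi(y)=|y|^{-\alpha}-\varepsilon/y$ for large $|y|$ and*
$$\mathcal A\Phi:=\Phi''-y^2\Phi'-\alpha y\Phi\le-c\qquad\text{on }\mathbb R .$$

*Proof:* Put $\Theta=y^2t+yt^2+t^3/3$, so that $\Theta\ge y^2t/4$ for $t\ge0$. Define
$$\Phi_0(y)=c_\alpha\int_0^\infty t^{\alpha/2-1}e^{-\Theta}dt,\qquad c_\alpha^{-1}=\int_0^\infty t^{\alpha/2-1}e^{-t}dt .$$
The integral of [13] corresponds to $\alpha=2$. Since $\Theta_y=t(2y+t)$ and $\Theta_t=\Theta_y+y^2$,
$$t^{\alpha/2-1}\mathcal Ae^{-\Theta}=-\partial_t\left[t^{\alpha/2}(2y+t)e^{-\Theta}\right]-\left(1-\tfrac\alpha2\right)t^{\alpha/2}e^{-\Theta}.$$
Hence $\mathcal A\Phi_0<0$ everywhere. The substitution $t=\tau/y^2$ gives $\Phi_0=|y|^{-\alpha}F(y^{-3})$, where $F$ is smooth on $\mathbb R$ and $F(0)=1$.

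For $\Phi_1=-y/(1+y^2)$ we have $\mathcal A\Phi_1\to\alpha-1<0$ as $|y|\to\infty$. Therefore $\mathcal A(\Phi_0+\varepsilon\Phi_1)\le-2c$ for a small $\varepsilon>0$ and some $c>0$. The $k$th derivative of the difference between $\Phi_0+\varepsilon\Phi_1$ and $|y|^{-\alpha}-\varepsilon/y$ is $O(|y|^{-3-k})$. Cutting this difference off smoothly on $y_0\le|y|\le2y_0$ changes the image under $\mathcal A$ by $O(y_0^{-2})$. A large $y_0$ gives the result. $\Box$

**Lemma 6.** *Under the assumptions of Theorem 2, there are a bounded self-adjoint operator $Y^w$ and positive numbers $w_n\uparrow\infty$ such that*
$$\mathcal G(Y^w)\le C-\sum_nw_n|n\rangle\langle n|. \tag{10}$$

*Proof:* Put $\nu=d/3-1\in(0,1/3]$ and $\alpha=6\nu/d\in(0,1/2]$, and take $\Phi$ from Lemma 5. We first construct a smooth function $Y$ satisfying
$$\mathcal G_0Y\le-c\Lambda^\nu\qquad\text{for large }r. \tag{11}$$
We use $\{b,f\}=r^{-1}(b_rf_\varphi-b_\varphi f_r)$.

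*Near a zero of $A$.* On a small arc $I_j$ around a zero $\varphi_j$, write $A=\sigma^2$, with $\sigma$ smooth and $\sigma'>0$. Set
$$\beta_j=\left(\frac{4d}{3\kappa\sigma'(\varphi_j)}\right)^{1/3},\qquad y=\beta_jr^{d/3}\sigma(\varphi),\qquad Y=\beta_j^\alpha r^{-\nu}\Phi(y). \tag{12}$$
We have $\{r,f\}=2r^{d-1}\sigma\sigma'$ and $\{y,f\}=-\frac d3r^{d-2}\sigma\sigma'y$. Hence
$$\{Y,f\}=-\frac d3\beta_j^{\alpha-1}\sigma'r^\nu\,(y^2\Phi'+\alpha y\Phi). \tag{13}$$
Also, $x\cdot\nabla Y=O(1)$ and $\Delta Y=\beta_j^{\alpha+2}\sigma'^2r^\nu\Phi''+O(1)$. By the choice of $\beta_j$,
$$\mathcal G_0Y=\frac d3\beta_j^{\alpha-1}\sigma'r^\nu\left[\mathcal A\Phi+\left(\frac{\sigma'}{\sigma'(\varphi_j)}-1\right)\Phi''\right]+O(1).$$
Since $\Phi''$ is bounded, (11) holds on $I_j$ if the arc is short enough.

*Between the zeros.* For large $|y|$, formula (12) is exactly
$$Y=f^{-\alpha/2}+\varepsilon f^{-(2+\alpha)/6}\,\omega(\varphi), \tag{14}$$
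where $\omega=-\beta_j^{\alpha-1}\operatorname{sgn}(\sigma)|\sigma|^{(\alpha-1)/3}$. We have $\omega'>0$ on both sides of $\varphi_j$. Moreover, $\omega$ is negative at the right end of each arc and positive at the left end of the next. It therefore extends smoothly between the arcs with $\omega'>0$.

Use (14) to define $Y$ outside the middle halves of the arcs. For large $r$ the two definitions agree on their overlaps. In this outer region $x\cdot\nabla Y$ and $\Delta Y$ are bounded, while
$$\{Y,f\}=-\varepsilon d\,r^{-2}f^{(4-\alpha)/6}\omega'=-\varepsilon d\,r^\nu A^{(4-\alpha)/6}\omega'\le-cr^\nu .$$
Multiplying $Y$ by a radial cutoff, equal to zero on a large disc and to one near infinity, we obtain a smooth function satisfying (11).

*Quantization.* The zeros of $A$ determine finitely many lines through the origin. Choose a smooth nonnegative partition of unity $\chi_j(\varphi)$, each member of which vanishes near all of these lines but one. Rotations are implemented by the unitaries $e^{i\tau N}$ and preserve the loss term. When treating $\chi_j$ we may thus assume that its line is $p=0$.

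For large $r$, $f$ is then $p^2$ times a smooth homogeneous function of degree $d-2$. So $f\in S_*(\Lambda^{d-2}\ell^2)$. Near the line, $y$ is $p$ times a smooth nonvanishing homogeneous function of degree $\nu$. There $y\in S_*(\Lambda^\nu\ell)$, and $1+|y|$ is comparable to $\Lambda^\nu\ell$. The $k$th derivatives of $\Phi$ and of $y^2\Phi'+\alpha y\Phi$ are $O((1+|y|)^{-k})$; the second function is constant for large $|y|$. We apply the chain rule to (12) and (13) near the line, and use the homogeneity of the terms in (14) elsewhere. This gives
$$\chi_jY\in S_*(\Lambda^{-\nu}),\qquad \chi_j\mathcal G_0Y\in S_*(\Lambda^\nu),$$
where for $\Delta Y$ we have used $\ell^{-2}\le\Lambda^{2\nu}$. In particular, $Y^w$ is bounded.

By Lemma 1(a), the symbol $(\mathcal G-\mathcal G_0)(\chi_jY)$ has the weight
$$\Lambda^{d-2}\ell^2\cdot\Lambda^{-\nu}\cdot(\Lambda\ell)^{-3}\le\Lambda^{d-5}\le1.$$
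Hence $\mathcal G(Y^w)-(\mathcal G_0Y)^w$ is bounded. After a radial cutoff, each symbol $\chi_j(-\mathcal G_0Y-c\Lambda^\nu)$ is nonnegative and lies in $S_*(\Lambda^\nu)\subset S_*(h^{-2})$. Lemma 1(c) now gives
$$\mathcal G(Y^w)\le C-c(\Lambda^\nu)^w.$$

Finally, the coherent state (anti-Wick) quantization of $\Lambda^\nu$ has a Gaussian average of $\Lambda^\nu$ as its Weyl symbol. It therefore differs from $(\Lambda^\nu)^w$ by a bounded operator. It is diagonal in the number basis, with entries $\frac1{n!}\int_0^\infty(1+2t)^{\nu/2}t^ne^{-t}dt$. These increase to infinity, which proves (10). $\Box$

*Proof of Theorem 1.* Let $\eta=3-d$, and fix $j$ and an initial state with finite moments. Choose integers $k>2j+2$ and $j'>kd/2$.

We first take $l=k$ in Lemma 4, so that $V^w$ is bounded for each $s$. Let $V_0\le V$ be obtained by replacing $U$ with $U_0$. Lemma 1(d) gives, uniformly in $s$,
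$$-C\le V_0^w\le2V^w+C,\qquad V^w\le(N+1)^{j'}+C .$$
For a large constant $C_1$, the operator $X=V^w+C_1$ satisfies $X\ge I$ and $\mathcal G(X)\le CX$. By Lemma 3(a), $(\lambda-C)\mathcal R_\lambda(X)\le X$ for $\lambda>C$. The weak limit formula $T_t=\lim_n(\frac nt\mathcal R_{n/t})^n$ then gives $T_t(X)\le e^{Ct}X$.

The symbol $V_0$ is radial, so $V_0^w$ is diagonal in the number basis. As $s\to\infty$, its entries converge to those of $(U_0^k)^w\ge N^j-C$. By Fatou's lemma, $\langle N^j\rangle_t$ is locally bounded. Since $j$ was arbitrary, Lemma 3(c) applies. The symbol $1$ shows that the trace is preserved, and density of these initial states gives $E_t=I$.

Next take $l=2$, fix $T$, and put $s=1+T-t$ for $0\le t\le T$. Since $s^{-2}V=U^k/(s+U)^2$, inequality (9) gives
$$\frac d{dt}\langle s^{-2}V^w\rangle_t\le Cs^{-2}.$$
By Lemma 1(d), $V^w\ge N^j-C$ when $s=1$, and $V^w\le(N+1)^{j'}+C$ for all $s$. Integrating over $[0,T]$ yields
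$$\langle N^j\rangle_T\le(1+T)^{-2}\langle(N+1)^{j'}\rangle_0+C.\qquad\Box$$

*Proof of Theorem 2.* Fix $\lambda>\kappa$ and let $X=Y^w+C_1\ge0$ with $C_1$ large. By (10),
$$\lambda X-\mathcal G(X)\ge w_n(I-\Pi_n)\qquad\text{for all }n.$$
Lemma 3(a) gives $\|\mathcal R_\lambda(I-\Pi_n)\|\le\|X\|/w_n\to0$. Each $\mathcal R_\lambda(\Pi_n)$ is compact by Lemma 3(b), so $\mathcal R_\lambda(I)$ is compact. Since $E_t$ is nonincreasing,
$$0\le E_t\le t^{-1}e^{\lambda t}\mathcal R_\lambda(I).$$
Hence $E_t$ is compact, and $\langle n|E_t|n\rangle\to0$. $\Box$

**Observation 1.** The sector condition in [1] is an operator inequality. With $z=a^*$ and $w=[a,H]$, it says that $a^*w+w^*a-\gamma w^*w$ is bounded below. For $d=2$, the symbol of this operator equals $x\cdot\nabla f-\frac\gamma2|\nabla f|^2$ modulo $\Gamma^0$. By Lemma 1, every $f\in\mathcal W(2)$ therefore satisfies the sector and smoothness conditions of [1], with derivatives read as commutators. It satisfies the upper and lower bounds on the Hamiltonian up to additive constants.

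For $d>2$ the operator and symbol conditions differ. The symbol of $a^*w+w^*a$ is $x\cdot\nabla f-\frac12\Delta f$, and the vacuum noise term $\Delta f$ may be unbounded. Our results concern the symbol condition (2).

## III. Analysis of Cavities Containing Quartic and Cubic Media

Our main example is $f=q^2p^2$. Up to an additive constant, the Hamiltonian is
$$H=\tfrac14(\hat q\hat p+\hat p\hat q)^2=\tfrac12a^{*2}a^2-\tfrac14(a^{*4}+a^4)+a^*a+\tfrac12. \tag{15}$$
This is a detuned Kerr medium with a four-photon drive at the critical strength of [9]. The operator is nonnegative and, by Lemma 2, essentially self-adjoint. Thus the closed cavity conserves probability. The symbol belongs to $\mathcal W(4)$ with $\delta=0$, so the damped mean field system is globally asymptotically stable.

**Theorem 3.** *Let $f$ be a nonnegative quartic form with a real linear factor of multiplicity exactly two, such as $q^2p^2$. Then, for every $\kappa>0$, we have $\|E_t\|<1$ for all $t>0$. Moreover,*
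$$\operatorname{Tr}\rho(t)\le Ce^{-ct}$$
*for every initial state, including the vacuum.*

*Proof:* All real linear factors of such a form are double, so Theorem 2 applies. Put $F_t=I-E_t$. By (7), for $u\in D(K)$,
$$(u,F_\tau u)=\kappa\int_0^\tau(au_s,F_{\tau-s}au_s)\,ds. \tag{16}$$
It follows that $(u,F_\tau u)\ge(u_s,F_{\tau-s}u_s)$ for $0\le s\le\tau$. This inequality extends to all $u$.

Suppose $\|E_t\|=1$ for some $t>0$. By compactness, the nested spaces $\ker F_\tau$, $t/2\le\tau\le t$, are nonzero and finite dimensional. They therefore equal a fixed space $\mathcal M$ on some open interval of values of $\tau$. The preceding inequality gives $e^{sK}\mathcal M\subset\mathcal M$ for small $s$. Hence $\mathcal M\subset D(K)$ and $K\mathcal M\subset\mathcal M$. For $u\in\mathcal M$, the continuous nonnegative integrand in (16) vanishes, and so $a\mathcal M\subset\mathcal M$.

In the Bargmann representation, $a=d/d\zeta$ and $a^*=\zeta$. A finite dimensional space invariant under $a$ consists of finite sums $\sum_\xi P_\xi(\zeta)e^{\xi\zeta}$, where the $P_\xi$ are polynomials. In normal order,
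$$K=\mu_4a^{*4}+\mu_3\left(a^{*3}a+\tfrac32a^{*2}\right)+\sum_{j\le\min(2,k)}\mu_{jk}a^{*j}a^k.$$
Here $(\mu_4,\mu_3)\ne(0,0)$, because $f$ is not radial. If $\mu_4\ne0$, then $K$ raises the degree of each nonzero $P_\xi$ by four. If $\mu_4=0$, it raises the degree by three when $\xi\ne0$ and by two when $\xi=0$. In either case $\mathcal M$ cannot be invariant under $K$.

Thus $\|E_t\|<1$. Exponential decay follows from $E_{t+s}=T_t(E_s)\le\|E_s\|E_t$. $\Box$

We now apply the modelling step of [1] to this medium and saturate it at amplitude $R$:
$$f_R=\frac{f}{1+r^2/R^2}.$$
We have $0\le f_R\in\Gamma^2$ and $x\cdot\nabla f_R\ge2f_R$. Hence $f_R\in\mathcal W(2)$, and each saturated system is moment stable by Theorem 1. The next result shows that the size of its field is not controlled independently of $R$.

**Theorem 4.** *Let $f$ be as in Theorem 3, and let $\kappa>0$ and $t_0>0$. For the systems with Hamiltonians $f_R^w$,*
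$$\lim_{R\to\infty}\ \inf_{\rho(0)}\ \inf_{t\ge t_0}\ \langle N\rangle_t=\infty,$$
*where $\rho(0)$ ranges over all states. In particular, the constant $c_3$ in any mean square stability estimate for these systems tends to infinity with $R$.*

*Proof:* Suppose not. The saturated systems preserve the trace. After shifting time, we therefore have a sequence $R\to\infty$ and solutions $\rho_R$ of trace one with $\operatorname{Tr}(\rho_R(t_0)N)\le C$.

Since $f_R\to f$ in $\Gamma^5$, the corresponding generators satisfy $\mathcal G_R(X)\to\mathcal G(X)$ in norm whenever $X$ has a Schwartz symbol. Such operators are dense in the compact operators, and the functions $\operatorname{Tr}(\rho_R(t)X)$ are uniformly Lipschitz by (5). A subsequence thus converges at every $t$, in the weak-* topology of the trace class. The limit $\rho$ is a positive solution of (5) for $f$, with $\operatorname{Tr}\rho(0)\le1$.

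Markov's inequality gives $\operatorname{Tr}(\rho(t_0)\Pi_n)\ge1-C/n$ for all $n$. Hence $\operatorname{Tr}\rho(t_0)=1$, which contradicts $\|E_{t_0}\|<1$. $\Box$

These examples rely on $f$ vanishing along a line, and hence on the ordering. A positive detuning added to (15), for instance, takes it outside Theorem 2. However, the proof of Theorem 4 applies to any trace preserving regularization whose symbols are nonnegative, belong to $\Gamma^4$, and converge to $f$ in $\Gamma^5$.

It remains to treat the endpoint $d=3$ and to combine the results.

**Theorem 5.** *Let $2\le d\le4$. The system (1) is moment stable for all $f\in\mathcal W(d)$ and all $\kappa>0$ if and only if $d<3$.*

*Proof:* Sufficiency is Theorem 1. Let $\tilde r$ be a smooth, positive, nondecreasing function of $r$ which is constant near zero and equals $r$ for $r\ge1$. Put $f=p^2\tilde r^{\,d-2}$. Then $x\cdot\nabla f\ge2f$, so $f\in\mathcal W(d)$ with $\delta=0$. For $d>3$, Theorem 2 applies with $A=\sin^2\varphi$.

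For $d=3$, formula (6) and Lemma 1(a) give, modulo $\Gamma^0$,
$$\begin{aligned}
\mathcal G\tilde r&=2qp-\tfrac\kappa2\tilde r,\\
\mathcal G(qp)&=f-\kappa qp+2p^4/\tilde r,\\
\mathcal Gf&=\tfrac\kappa2\tilde r-\tfrac{3\kappa}2f+\tfrac{5\kappa}4p^2/\tilde r .
\end{aligned}$$
If $\kappa^2<4/3$, there is a $\mu>0$ with $(\mu+\frac\kappa2)(\mu+\kappa)(\mu+\frac{3\kappa}2)=\kappa$. Define
$$V=f+\left(\mu+\tfrac{3\kappa}2\right)\left(qp+\tfrac{\mu+\kappa}2\,\tilde r\right).$$
Modulo $\Gamma^0$, the symbol $\mathcal GV-\mu V$ is a nonnegative element of $\Gamma^3$. By Lemma 1(c), $\mathcal G(V^w)\ge\mu V^w-C$.

Choose a coherent initial state with $\langle V^w\rangle_0>C/\mu$. If all its moments remained bounded, Lemma 3(c) would imply that $\langle V^w\rangle_t$ grows exponentially. This contradicts $V^w\le(N+1)^2+C$. $\Box$

## IV. Conclusions

For a single-mode cavity with linear loss and a Weyl ordered Hamiltonian in $\mathcal W(d)$, the saturation assumed in [1] can be weakened to growth of any degree $d<3$, with moment stability as the conclusion. This threshold is exact, although for $\delta=0$ the mean field Popov argument remains valid up to the Kerr degree four. At degree three, moment stability can fail for weak loss. Above it, conservation of probability can fail for every loss rate. For the quartic medium (15), every saturated model $f_R$ is stable while the unsaturated system explodes with probability one.
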